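# The Zero Frequency Decides: One Round of FedAvg Can Permanently Linearize a Convolutional Network, and Spectral Filtering Prevents It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Removing a few low frequencies from local gradients improves federated training, but the existing guarantee for this filter assumes that it retains the descent signal and does not show that it is needed. We identify a failure that the filter prevents. For a ReLU network with one convolutional layer and global pooling, label skew amplifies the zero frequency of every kernel. After one round of FedAvg, every ReLU is active on every patch, and all later global models assign the same label to every image. This holds at any width, with constant step sizes, minibatches and partial participation. It needs no generative model of the images, and the skew can be arbitrarily mild on suitable tasks. We then prove a classification guarantee for filtered FedAvg that assumes neither gradient retention nor bounded heterogeneity. Together, these results give a dichotomy. On every generic image dataset split by label, with a large enough brightness offset, a kernel-wise Fourier mask rescues FedAvg if and only if it deletes the zero frequency.

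## I. Introduction

Federated learning trains a shared model by averaging models fitted on separate clients [1]. When the clients hold different label distributions, their updates disagree. This disagreement, called client drift [2], harms neural networks much more than convex models [3].

Most remedies correct or reweight the updates. Yuan, Yang, Guo, Richtárik and Lin [4] instead observed that drift concentrates at low frequencies of the flattened convolutional gradients. Their method, SpecGradFilter, deletes those frequencies. It gives large gains, which largely disappear when other frequencies are deleted or the output channel is flattened last. Their convergence theorem assumes that filtering retains a fixed fraction of the global gradient everywhere. It leaves open what goes wrong without the filter.

We answer this question for a shallow convolutional network. Clients with opposite label skews move the classifier head in opposite directions, but they all increase the mean of every kernel. Averaging offsets the first movement and keeps the second. The ReLUs then stop switching, and pooling discards everything about an image except its brightness.

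The contributions are as follows:

- **Permanent collapse.** One round of FedAvg produces a constant classifier, and no later round repairs it (Theorem 1). Subsequent centralized gradient flow cannot repair it either (Theorem 2).
- **A guarantee for filtering.** A filter that leaks little of the zero frequency achieves average error $\tilde O(1/T)$ over $T$ rounds, for any partition of the data (Theorem 3). This yields the dichotomy (Corollary 1).
- **An explanation of the spectrum.** We prove the spectral bias of drift in this model and show why the flattening order matters (Propositions 1 and 2).

## II. Related Work

### A. Federated Learning under Label Skew

Known accuracy limits of FedAvg come from conflicting client optima [5], [6]. For sufficiently wide networks near their linearization, FedAvg reaches zero training loss [7], [8], and width reduces the effect of heterogeneity [9]. In a signal-plus-noise model, heterogeneity can worsen test error while the training loss still converges [10]. In our result, training itself fails at every width, although a perfect classifier exists. Collins et al. [11] showed that diverse local heads help FedAvg learn shared directions in linear networks. A related amplification is harmful here.

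### B. From Gradient Centering to Spectral Filtering

Inputs with nonzero mean create an outlying curvature direction [12]. Gradient centralization [13] removes the mean of each kernel's gradient and has been used in federated training [14], [15]. The analysis in [14] compares single steps and assumes that the optimum lies in the retained subspace. The idea that contiguous output channels produce low frequencies appears informally in [4] and [16].

Always-active ReLUs were observed after task changes in [17], and invariant sets of frozen or duplicated units were studied in [18]. Our proofs use three known ideas: early alignment from small initialization [19], the conservation law of homogeneous networks [20], and the comparator argument of [21]. To our knowledge, the collapse theorem and the dichotomy are new.

## III. Understanding Client Drift through the Zero Frequency

### A. Preliminaries

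**Images.** An image $X$ has patches $x_1,\dots,x_J\in\mathbb R^d$ and a label $y\in\{\pm1\}$. Let $u=\mathbf 1/\sqrt d$ be the zero-frequency vector. We use stride one and circular padding, so each pixel appears once in each patch position. Every single-channel image with positive mean therefore satisfies

$$
\frac1J\sum_j x_j=\mu_Xu,\qquad \mu_X>0. \tag{1}
$$

Multichannel images with equal positive channel means also satisfy (1), and we assume it throughout. Let $\mathcal X$ be the finite set of all patches, which may include those of test images. Put

$$
\mu=\max_{x\in\mathcal X}\|x\|,\qquad
\gamma=\max_{x\in\mathcal X}\|x-\langle x,u\rangle u\|.
$$

**Network.** The kernels $w_1,\dots,w_m$ are the rows of $W\in\mathbb R^{m\times d}$, and

$$
f(X)=\sum_{i=1}^m a_i\phi_{w_i}(X),\qquad
\phi_w(X)=\frac1J\sum_j\max\{\langle w,x_j\rangle,0\}.
$$

Both layers are trained on the loss $\log(1+e^{-yf})$, starting from $a=0$ and $W=W^0$. The ReLU derivative at zero is taken to be zero. Let $\nu=\max_{i,\,x\in\mathcal X}|\langle w_i^0,x\rangle|$, and assume $\nu>0$. The residual is

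$$
\varrho=\frac{y}{1+e^{yf}}=\frac y2-\frac12\tanh\frac f2. \tag{2}
$$

**Training.** Client $k$ has loss $F_k$ and weight $p_k$, and $F=\sum_kp_kF_k$. In each round, clients take $E$ steps of size $\eta$ on batches $\mathcal B$. The server takes a convex combination of their models, with weights that may vary between rounds. We write $f_n$ for the global model after $n$ rounds.

A *filter* is an orthogonal projector $P$ applied to the gradient in $W$ at every local step. As in [4], the head is unfiltered.

### B. The Spectral Bias of Drift

Let $\Delta_k=\nabla_WF_k-\nabla_WF$. The part of $\Delta_k$ that is constant on each kernel is $\Delta_kuu^\top$.

**Proposition 1 (Spectral bias).** *Suppose each client holds one class and each class has total weight at least $p>0$. Suppose also that $\|x-\langle x,u\rangle u\|\le\vartheta\langle x,u\rangle$ on $\mathcal X$ for some $\vartheta>0$. Then, at every parameter value,*

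$$
\sum_kp_k\|\Delta_ku\|^2\ \ge\ \frac{p}{p+\vartheta^2}\sum_kp_k\|\Delta_k\|_F^2 .
$$

SpecGradFilter flattens the gradient and deletes the Fourier indices $|q|<q_0$. For suppression ratio $r$, one has $q_0\approx rmd/2$.

**Proposition 2 (Flattening order).** *Let $\delta\in\mathbb R^m$ and $q_0\ge1$. If the kernel index is outermost, then*

$$
\|P(\delta u^\top)\|_F^2\le \frac m{q_0}\|\delta\|^2 .
$$

*If the kernel index is innermost, the filter deletes only the Fourier modes $|j|<q_0/d$ of $\delta$.*

The first order retains at most about $2/(rd)$ of any kernel-constant drift. The second leaves most modes of that drift untouched.

## IV. Theoretical Analysis

All proofs are in the Appendix.

### A. Filters That Keep the Zero Frequency

Consider a kernel-wise filter $P(G)=G\Pi$, where $\Pi$ is an orthogonal projector with $\Pi u=u$. Plain FedAvg is the case $\Pi=I$.

Give each client a sign $s_k\in\{\pm1\}$, representing its majority label. For a batch of client $k$, define

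$$
G_{\mathcal B}(w)=s_k\,\mathbb E_{\mathcal B}[y\phi_w(X)],\qquad
g_{\mathcal B}(w)=s_k\,\mathbb E_{\mathcal B}\Big[\frac yJ\sum_j\mathbf 1\{\langle w,x_j\rangle>0\}x_j\Big].
$$

Write $w\succeq w'$ if $\langle w-w',x\rangle\ge0$ on $\mathcal X$. Let $\mathcal G_k$ consist of the vectors $g_{\mathcal B}(w)$, where $\mathcal B$ is a batch that client $k$ may use and $w\succeq w_i^0$ for some $i$.

**Assumption 1 (Label skew).** There is $\kappa\in(0,1]$ such that, for every client $k$:

1. $\langle\Pi g,g'\rangle\ge\kappa\mu^2$ for all $g,g'\in\mathcal G_k\cup\mathcal X$;
2. $G_{\mathcal B}(w_i^0)\ge\kappa\nu$ for all its batches and all $i$.

The next proposition verifies this assumption in two settings.

**Proposition 3.** *Suppose $w_i^0\perp u$ for all $i$, and no initial kernel has identically zero response on a training image. Suppose $\chi=\min_{x,x'\in\mathcal X}\langle\Pi x,x'\rangle/\mu^2>0$. Then $\omega=\min_{i,X}\phi_{w_i^0}(X)/\nu$ is positive, where $X$ ranges over training images. Put $\kappa_0=\chi\omega^2$.*

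*(a) If each client holds one class, Assumption 1 holds with $\kappa=\kappa_0$ for arbitrary batches.*

*(b) Suppose clients use full batches and mix the same two class distributions, each with majority fraction at least $(1+\theta)/2$, where $\theta>0$. Let $\Delta$ be the total variation distance between the patch distributions of the two classes. If $\theta\ge6\Delta/\kappa_0$, Assumption 1 holds with $\kappa=\theta^2\kappa_0/2$.*

For FedAvg, $\chi>0$ whenever all pixels are positive. If the label is determined by a small object on a common background, then $\Delta$ is small, and a mild skew suffices.

The constant $\kappa_0$ need not deteriorate with width. If each image's patches span $\mathbb R^d$, then $\phi_w(X)=\frac1{2J}\sum_j|\langle w,x_j\rangle|$ is a norm on $u^\perp$. For kernels of equal norm, $\omega$ is then bounded below independently of $m$ and of the initialization scale.

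**Theorem 1 (Permanent collapse).** *Let Assumption 1 hold. Suppose that in every round the clients of each sign have total aggregation weight at least $p>0$. Put*

$$
\Lambda=2(18/\kappa)^{8/\sqrt\kappa},\qquad Q=\frac{3\Lambda}{p\kappa},
$$

*and suppose*

$$
\eta\mu\le\frac12,\qquad
\eta E\mu\ge\frac9\kappa\log Q,\qquad
m\nu^2\le\frac{\kappa\mu}{Q^4}. \tag{3}
$$

*Then, for every sequence of batches and every $n\ge1$, every kernel of $f_n$ is active on every patch, and*

$$
f_n(X)=c_n\mu_X
$$

*for a scalar $c_n$. In particular, $f_n$ makes the same prediction on every image.*

Conditions (3) ask for a small step, enough local training, and initial activations that are small relative to the brightness. There is no upper bound on $E$.

**Theorem 2 (Irreversibility).** *Start from any global model $f_n$, $n\ge1$, in Theorem 1. Continue training on the same images with arbitrary labels, batches, partitions and convex aggregation weights. Use either gradient flow or a common step schedule with $\mu^2\sum_t\eta_t^2\le3/4$. Every resulting model still has the form $c\mu_X$.*

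This includes centralized training with $\sum_t\eta_t=\infty$.

### B. Filters That Delete the Zero Frequency

For any filter $P$, define

$$
M=\max\{\|P(\delta x^\top)\|_F:\ \|\delta\|=1,\ x\in\mathcal X\}.
$$

Without filtering, $M=\mu$. A kernel-wise filter with $\Pi u=0$ has $M\le\gamma$, regardless of brightness. By Proposition 2, SpecGradFilter with the kernel index outermost has $M\le\gamma+\mu\sqrt{m/q_0}$.

Let $\phi^0(X)\in\mathbb R^m$ be the initial feature vector, and let $\operatorname{err}(f)=\sum_kp_k\Pr_k[yf(X)\le0]$.

**Theorem 3 (Guarantee for filtering).** *Suppose $\|\phi^0(X)\|\le H$ and $y\langle e_0,\phi^0(X)\rangle\ge\Gamma>0$ on the data, for a unit vector $e_0$. Let batches be full or sampled independently from the client distributions. Let the aggregation weights be drawn independently of the past and of the batches, with means $p_k$. Put $\tau=\eta E$ and $L=\log(e+T\tau H^2)$. If*

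$$
\eta\le\frac1{3H^2},\qquad \Gamma^2\ge8ML^{3/2}, \tag{4}
$$

*then, for every partition of the data,*

$$
\frac1T\sum_{n=0}^{T-1}\mathbb E\operatorname{err}(f_n)
\le\frac{20L^2}{\Gamma^2T}\max\Big\{\frac1\tau,\,3H^2\Big\}.
$$

### C. The Dichotomy

Call $x-\langle x,u\rangle u$ a *centered patch*. A dataset is *generic* if each image has a nonzero centered patch that is parallel to no nonzero centered patch of another image.

**Corollary 1 (The zero frequency decides).** *Fix a generic dataset containing both labels, split among one-class clients that all participate with weights $p_k$ and sample batches as in Theorem 3. Fix $\tau,\varepsilon>0$. Draw $\bar w_1,\bar w_2,\dots$ independently and uniformly from the unit sphere of $u^\perp$.*

*Almost surely, for every sufficiently large $m$, there are $R$, $T$ and $c_0$ with the following property. Initialize $w_i^0=R\bar w_i$, add any constant $c\ge c_0$ to all pixels, and take $\eta\le1/(2\mu)$ with $\eta E=\tau$. Then, for every kernel-wise Fourier mask:*

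- *if it keeps the zero frequency, every $f_n$ with $n\ge1$ is a constant classifier;*
- *if it deletes the zero frequency, the expected error averaged over $f_0,\dots,f_{T-1}$ is at most $\varepsilon$.*

**Discussion.** The two cases use the same data, initialization and hyperparameters. Reweighting clients does not prevent the collapse as long as both signs keep weight $p$, and neither does deleting high frequencies. Both findings agree with the experiments in [4].

The collapse is caused by training on skewed clients. Suppose the pooled data satisfy $\mathbb E[y\mu_X]=0$, as balanced classes of equal brightness do. By convexity, every collapsed model has loss at least $\log2$. Pooled gradient flow starts at loss $\log2$ and stays strictly below it afterwards, provided its initial gradient is nonzero. It therefore never collapses.

## V. Conclusion

Low-frequency drift can permanently remove the nonlinearity of a network. In the regime of Corollary 1, deleting one frequency from each kernel's gradient is necessary and sufficient to prevent this.

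The results concern one convolutional layer, binary labels and a zero initial head with no output bias, and the constants are far from optimized. Theorem 3 shows that filtering protects useful features. It does not show that filtering learns better ones. Deeper networks, multiclass losses and the sharp threshold in $\eta E$ remain open.

## Appendix

### A. Proofs of the Propositions

**Proposition 1.** Fix a kernel $i$. The gradient $\nabla_{w_i}F_k$ is $-y_ka_i$ times a nonnegative combination of patches, where $y_k$ is the client's label. Write it as $c_ku+z_k$ with $z_k\perp u$. Then $\|z_k\|\le\vartheta|c_k|$, and the coefficients $c_k$ have opposite weak signs on the two classes. By Cauchy–Schwarz,

$$
\Big(\sum_kp_kc_k\Big)^2\le\max_\pm\Big(\sum_{y_k=\pm1}p_kc_k\Big)^2\le(1-p)\sum_kp_kc_k^2 .
$$

Thus the variance of $c_k$ is at least $p\sum_kp_kc_k^2$. The variance of $z_k$ is at most $\vartheta^2\sum_kp_kc_k^2$. Summing over kernels proves the claim. ∎

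**Proposition 2.** Use unnormalized Fourier transforms and indices $-md/2<q\le md/2$. With the kernel index outermost, the transform of $\delta u^\top$ is

$$
d^{-1/2}\,\hat\delta(q\bmod m)\sum_{l=0}^{d-1}e^{-2\pi\mathrm i ql/(md)} .
$$

The geometric sum has modulus at most $md/(2|q|)$. In any residue class modulo $m$, the sum of $q^{-2}$ over $|q|\ge q_0$ is at most $2(q_0^{-2}+(mq_0)^{-1})$. The total spectral energy is $d\sum_j|\hat\delta(j)|^2$. Hence the retained fraction is at most $(t^2+t)/2$ with $t=m/q_0$. This is at most $t$ when $t\le1$, and the claim is trivial otherwise.

In the other order, the signal is $d$ repetitions of $\delta/\sqrt d$. Its transform equals $\sqrt d\,\hat\delta(j)$ at $q=dj$ and vanishes elsewhere. ∎

**Proposition 3.** By (1), the responses of $w_i^0$ average to zero on each image. They are not all zero, so $\omega>0$. Each response is at most $\nu$, so at least an $\omega$ fraction of each image's patches are active. The same holds for every $w\succeq w_i^0$.

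In (a), each $g_{\mathcal B}(w)$ is therefore a nonnegative combination of patches with total weight at least $\omega$. This gives the first condition with $\kappa_0=\chi\omega^2$. The second follows from $G_{\mathcal B}(w_i^0)\ge\omega\nu$.

In (b), let the majority fraction be $(1+\theta_k)/2$, with $\theta_k\ge\theta$. Let $g_+$ and $g_-$ be the one-class vectors of the majority and minority classes. Then

$$
g_{\mathcal B}=\theta_kg_++\tfrac{1-\theta_k}2(g_+-g_-),
$$

and the last term has norm at most $\Delta\mu$. The inner products in Assumption 1, divided by $\mu^2$, are at least $\theta_k^2\kappa_0-2\theta_k\Delta-\Delta^2$ for two such vectors. They are at least $\theta_k\kappa_0-\Delta$ for one such vector and a patch. Similarly, $G_{\mathcal B}(w_i^0)/\nu\ge\theta_k\omega-\Delta$. Each bound is at least $\theta^2\kappa_0/2$. ∎

### B. Proof of Theorem 1

Set

$$
\zeta=\eta\mu,\qquad N=2\sqrt{\kappa/\mu},\qquad
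b_0=\frac{\Lambda\nu}{\kappa\mu}=\frac{pQ\nu}{3\mu}.
$$

Since $p\le1/2$, condition (3) gives

$$
12Qb_0\sqrt m\le N. \tag{5}
$$

We first record three consequences of Assumption 1:

$$
\kappa\mu\le\langle x,u\rangle\le\mu,\qquad
\kappa\mu\le\mu_X\le\mu,\qquad
s_k\mathbb E_{\mathcal B}[y\mu_X]\ge\kappa\mu. \tag{6}
$$

For the first, average $\langle\Pi x',x\rangle\ge\kappa\mu^2$ over the patches $x'$ of one image and use (1). The second follows by averaging the first. For the third, take $w=w_i^0+tu$ with $t$ large. Then $g_{\mathcal B}(w)=s_k\mathbb E_{\mathcal B}[y\mu_X]u$, and we pair this vector with any patch.

**Step 1: the dynamics when all kernels are active.** Write $w_i=b_iu+v_i$ with $v_i\perp u$, and define the vectors $\alpha=b+a$ and $\beta=b-a$. If every kernel is active on every patch, (1) gives $\phi_{w_i}(X)=b_i\mu_X$. Hence

$$
f(X)=\tfrac14\mu_X(\|\alpha\|^2-\|\beta\|^2).
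$$

Put $\xi=\mathbb E_{\mathcal B}[\varrho\mu_X]$. A step adds $\eta\xi b_i$ to $a_i$ and $\eta\xi a_iu$ to $w_i$. It therefore fixes every $v_i$ and acts by

$$
\alpha\leftarrow(1+\eta\xi)\alpha,\qquad
\beta\leftarrow(1-\eta\xi)\beta,\qquad |\eta\xi|\le\tfrac12. \tag{7}
$$

Consider a client with $s_k=+1$. If $\|\alpha\|\le N$, then $f\le\kappa$, so (2) and (6) give $\xi\ge\kappa\mu/4$. If $\|\alpha\|>N$, the next norm is at least $N/2$. By induction, after $t$ such steps,

$$
\|\alpha_t\|\ge\min\{(1+\zeta\kappa/4)^t\|\alpha_0\|,\ N/2\}. \tag{8}
$$

The symmetry $(y,a)\mapsto(-y,-a)$ exchanges $\alpha$ and $\beta$. It gives the same statement for $\beta$ on negative clients.

**Step 2: local training activates every kernel.** Consider a positive client in the first round. Put

$$
\lambda=\frac{\sqrt\kappa}4,\qquad
t_1=\Big\lceil\frac2{\zeta\lambda}\log\frac{18}\kappa\Big\rceil .
$$

Then $\zeta t_1\le\log\Lambda\le\log Q$. Using $1+z\ge e^{z/2}$ on $[0,1]$ and (3), we obtain

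$$
(1+\zeta)^{t_1}\le\Lambda,\qquad
(1+\zeta\lambda)^{t_1}\ge\frac{18}\kappa,\qquad
(1+\zeta\kappa/4)^{E-t_1}\ge Q. \tag{9}
$$

For each kernel, suppressing its index, define

$$
A_t=\mu a_t,\qquad S_t=\zeta\sum_{l<t}A_l,\qquad Z_t=\nu+S_t.
$$

We prove by induction on $t\le t_1$, simultaneously for all kernels, that

$$
A_t\ge0,\qquad A_t+Z_t\le\nu(1+\zeta)^t,\qquad
\tfrac\kappa4S_t\le\langle w_t-w^0,g\rangle\le S_t \tag{10}
$$

for every $g\in\mathcal G_k\cup\mathcal X$. This is clear at $t=0$.

Assume (10) at a time $t<t_1$. Then $w_t\succeq w^0$ and $0\le\phi_{w_t}\le Z_t$. Thus $|f|\le m\Lambda^2\nu^2/\mu\le\kappa/4$, and (2) gives $|\varrho-y/2|\le\kappa/16$. Consequently,

$$
w_{t+1}-w_t=\eta a_t\Pi\big(\tfrac12g_{\mathcal B}(w_t)+z\big),\qquad \|z\|\le\kappa\mu/16.
$$

All vectors in $\mathcal G_k\cup\mathcal X$ have norm at most $\mu$. By Assumption 1, the inner product of this increment with any of them lies between $\kappa\zeta A_t/4$ and $\zeta A_t$. This proves the last part of (10) at time $t+1$.

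Along the segment from $w^0$ to $w_t$, the piecewise linear function $G_{\mathcal B}$ has derivative $\langle g_{\mathcal B}(w),w_t-w^0\rangle$ almost everywhere. Every point of the segment satisfies $w\succeq w^0$. Hence $G_{\mathcal B}(w_t)\ge\kappa\nu+\kappa S_t/4\ge\kappa Z_t/4$, and

$$
\mathbb E_{\mathcal B}[\varrho\phi_{w_t}]\ge\frac\kappa8Z_t-\frac\kappa{16}Z_t=\lambda^2Z_t .
$$

The same expectation is at most $Z_t$. Therefore

$$
Z_{t+1}-Z_t=\zeta A_t,\qquad
\zeta\lambda^2Z_t\le A_{t+1}-A_t\le\zeta Z_t,
$$

which completes the induction.

Comparison with the lower linear recursion gives $Z_t\ge\frac\nu2(1+\zeta\lambda)^t$. By (9), $S_{t_1}\ge8\nu/\kappa$. So at time $t_1$, every response $\langle w_i,x\rangle$ lies in $[\nu,\Lambda\nu]$. Mark values at this time by a star. Equations (1), (6) and (10) give

$$
\nu/\mu\le b_i^*\le b_0,\qquad 0\le a_i^*\le b_0,\qquad
\langle b_0u+v_i^*,x\rangle>0\quad(x\in\mathcal X). \tag{11}
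$$

**Step 3: the rest of the first local run.** While all kernels remain active, (7) gives

$$
\alpha=\pi\alpha^*,\qquad \beta=\pi'\beta^*,\qquad \pi,\pi'>0,\qquad \pi\pi'\le1,
$$

where $\pi$ and $\pi'$ are the accumulated multipliers. By (5) and (11), $\|\alpha^*\|\le N/(6Q)$. Thus (8) gives $\pi\ge1$, and so $\pi'\le1$.

We claim that $b_i\ge b_i^*$ throughout, which keeps every kernel active. Until $\|\alpha\|$ first exceeds $N$, we have $\xi>0$, so $a_i$ and $b_i$ do not decrease. From then on, $\|\alpha\|\ge N/2$, and hence $\pi\ge3Q\ge2$. Since $|\beta_i^*|\le\alpha_i^*$,

$$
2(b_i-b_i^*)=(\pi-1)\alpha_i^*-(1-\pi')\beta_i^*\ge0 .
$$

This proves the claim.

By (8), (9) and (11), a positive client therefore finishes with

$$
\pi\ge Q,\qquad
\frac{3b_0}{pQ}\,\pi\le\alpha_i\le2b_0\pi,\qquad |\beta_i|\le b_0 .
$$

A negative client satisfies the same bounds with $\alpha$ and $\beta$ exchanged.

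**Step 4: the first average.** Let $(\alpha^1,\beta^1,v^1)$ describe the averaged model. The last inequality in (11) is preserved by averaging. Hence any kernel $b_iu+v_i^1$ with $b_i\ge b_0$ is active on every patch.

Let $\bar\pi\ge pQ$ be the weighted sum of the multipliers $\pi$ over positive clients. Step 3 gives

$$
2b_0\le\frac{2b_0\bar\pi}{pQ}\le\frac{3b_0\bar\pi}{pQ}-b_0\le\alpha_i^1\le3b_0\bar\pi .
$$

In particular, $\alpha_i^1/\|\alpha^1\|\ge2/(3pQ\sqrt m)$. By (5), a positive multiple of $\alpha^1$ with norm at least $pN/2$ has all entries at least $2b_0$. The same is therefore true of every positive multiple with norm at least

$$
L_\alpha=\min\{\|\alpha^1\|,\ pN/2\}.
$$

Define $L_\beta$ in the same way. It has the corresponding property.

**Step 5: all later rounds.** Let $\mathcal T$ be the set of models such that $v=v^1$, the vectors $\alpha,\beta$ are positive multiples of $\alpha^1,\beta^1$, and

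$$
\|\alpha\|\ge L_\alpha,\qquad \|\beta\|\ge L_\beta .
$$

The first average belongs to $\mathcal T$. Every model in $\mathcal T$ has all kernels active.

Start a round in $\mathcal T$. On a positive client, (7) and (8) keep $\|\alpha\|\ge L_\alpha$ and $\beta_i>0$. Thus $b_i>\alpha_i/2\ge b_0$, and (7) remains valid at the next step. At the end of the run,

$$
\|\alpha\|\ge\min\{QL_\alpha,\ N/2\}\ge L_\alpha/p .
$$

On negative clients, the symmetric argument keeps all kernels active, and $\alpha$ remains a positive multiple of $\alpha^1$. Positive clients have weight at least $p$, so the average has $\|\alpha\|\ge L_\alpha$. Likewise, it has $\|\beta\|\ge L_\beta$.

Hence every later global model lies in $\mathcal T$, and Step 1 gives $f_n(X)=c_n\mu_X$. ∎

### C. Proof of Theorem 2

Initially, $v=v^1$ and $\alpha_i,\beta_i\ge2b_0$. While all kernels are active, the updates in (7) hold for arbitrary labels, with $|\xi|\le\mu$. Since $\eta_t\mu<1$, a step preserves the positivity of $\alpha_i$ and $\beta_i$. It multiplies their product by at least $1-\eta_t^2\mu^2$.

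The sets $\{\alpha_i>0,\ \alpha_i\beta_i\ge c\}$ with $c>0$ are convex, so averaging preserves any common lower bound on the product. By induction,

$$
b_i^2\ge\alpha_i\beta_i\ge4b_0^2\prod_t(1-\eta_t^2\mu^2)\ge b_0^2 .
$$

All kernels therefore remain active. Under gradient flow, $\alpha_i\beta_i$ is conserved, and the same argument applies. ∎

### D. Proof of Theorem 3

Let $\phi(X)$ be the current feature vector. The definition of $M$ gives

$$
\|P\nabla_Wf(X)\|_F\le M\|a\|,\qquad
\|\phi(X)-\phi^0(X)\|\le M\|W-W^0\|_F . \tag{12}
$$

The first holds because $\nabla_Wf$ is an average of matrices $\delta x^\top$ with $\|\delta\|\le\|a\|$. The second holds because $W-W^0$ lies in the range of $P$, where $\langle\delta,Vx\rangle=\langle V,P(\delta x^\top)\rangle$. It also applies to the difference of any two iterates.

Set $B=2L/\Gamma$ and $a^\circ=Be_0$. Attach a counter $U$ to each model. It starts at zero, increases by $\eta\ell$ at a step with batch loss $\ell$, and is averaged with the model. We claim that after $s\le TE$ steps,

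$$
\|a-a^\circ\|^2+U\le B^2+2\eta se^{-L}\le\tfrac32B^2,\qquad
\|W-W^0\|_F\le2.3MBU. \tag{13}
$$

The middle inequality follows from $2T\tau e^{-L}\le2/H^2\le B^2/2$. The other two hold initially and are preserved by averaging.

Assume them before a local step. Then $\|a\|\le2.3B$, and (4) and (12) give

$$
\|\phi(X)-\phi^0(X)\|\le3.45M^2B^3\le\Gamma/2 .
$$

So $\|\phi(X)\|\le1.5H$. On the current features, $a^\circ$ has margin at least $L$ and loss at most $e^{-L}$. The absolute residual is at most both one and the loss. Convexity in the head therefore gives

$$
\begin{aligned}
\|a^+-a^\circ\|^2
&\le\|a-a^\circ\|^2-2\eta(\ell-e^{-L})+2.25\eta^2H^2\ell\\
&\le\|a-a^\circ\|^2-\eta\ell+2\eta e^{-L}.
\end{aligned}
$$

The kernels move by at most $\eta M\|a\|\ell$. This proves (13).

One step changes any output by at most

$$
\eta(2.25H^2+M^2\|a\|^2)\le3\eta H^2 .
$$

An example misclassified by $f_n$ therefore has loss at least $\log(1+e^{-1})>0.3$ at every local step $t\le1/(3\eta H^2)$ of the next round. Taking expectations over batches and aggregation weights, the final counter satisfies

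$$
0.3\min\Big\{\tau,\frac1{3H^2}\Big\}\sum_{n<T}\mathbb E\operatorname{err}(f_n)
\le\mathbb EU\le\frac{6L^2}{\Gamma^2}.
$$

Rearranging proves the theorem. ∎

### E. Proof of Corollary 1

For $w\perp u$, we have $\phi_w(X)=\frac1{2J}\sum_j|\langle w,z_j\rangle|$, where the $z_j$ are the centered patches. Functions $|\langle w,z\rangle|$ with pairwise nonparallel, nonzero $z$ are linearly independent, because each has a kink on its own hyperplane. For a generic dataset, the functions $w\mapsto\phi_w(X)$ are therefore linearly independent.

By continuity, some nonempty open set of kernel tuples gives an invertible feature matrix. So, almost surely, the initial features separate the data for all large $m$. Almost surely, no kernel has identically zero response on an image.

Fix such an $m$. The quantities $\Gamma$, $H$ and $\nu$ are proportional to $R$. Neither they nor $\gamma$ and $\omega$ depend on the offset $c$.

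A mask deleting the zero frequency has $M\le\gamma$. Take $T=\lceil R\rceil$, so that $L=O(\log R)$. For large $R$, the second condition in (4) holds, and the bound in Theorem 3 is $O(\log^2R/R)\le\varepsilon$. Fix this $R$. As $c\to\infty$, we have $\mu\to\infty$, so the first condition in (4) also holds.

A mask keeping the zero frequency satisfies

$$
\langle\Pi x,x'\rangle\ge\langle x,u\rangle\langle x',u\rangle-\gamma^2\ge\mu^2/2
$$

for large $c$. Proposition 3(a) then gives Assumption 1 with $\kappa=\omega^2/2$, independently of $c$. All conditions in (3) hold once $c$ is large enough, and Theorem 1 applies. ∎
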